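# The Cost of Linear Queries in Private Information Retrieval Over Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected Private Information Retrieval (PIR) scheme in [2] splits $N$ servers into two groups, asks each group for a linear combination of the messages, and leaves one server unused when $N$ is odd. We ask how much of the resulting loss is forced by linear queries. We consider one round, non-colluding servers, channel gains known to the user, and a number of messages tending to infinity. A scheme is called linear if each server encodes, in any way, a bounded number of linear combinations of uniformly distributed messages.

We determine the capacity of linear schemes to within $0.17$ bit, with a gap that vanishes at high power. With unit gains, their optimal power gain is $\lfloor N^2/4\rfloor$, compared with $\lfloor N/2\rfloor^2$ in [2] and $N^2/4$ for unrestricted queries at high power. For general gains, linear schemes are optimal at high power exactly when the gains split evenly or one gain is at least the sum of the others. Their high-power loss is at most $\frac12\log\frac98$ bit. For unit gains, we also find the exact unrestricted capacity at $\lceil N/2\rceil-1$ values of the power. Finally, for unit gains, odd $N$ and low power, short XOR queries beat every linear scheme once packets are mapped into a proper subset of the codebook.

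**Index Terms:** Private Information Retrieval, Multiple Access Channel, Linear Queries, Converse Bounds.

## I. Main Theorems

Shmuel and Cohen [1] introduced lattice-based PIR over the Gaussian Multiple Access Channel (MAC). After the correction [2], their rate for unit gains is $\frac12\log^+(\frac12+\lfloor N/2\rfloor^2P)$. For fading, Elimelech and Cohen [3] replace $\lfloor N/2\rfloor$ by the total gain of the weaker of two groups, and leave open whether more groups would help.

Apart from the capacity without privacy, the only converse we know is [4]. It treats two servers with unit gains, and tends to $\frac12\log(1+P)$ as the number of messages grows. Two servers offer no choice of partition, so this does not tell whether the floor, or the partition behind it, is necessary. We show that a partition problem governs all linear schemes, and that it disappears at high power for unrestricted queries.

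Each of $N\ge2$ servers stores $W=(W_1,\dots,W_M)$. The messages are independent and uniform on a finite abelian group $\mathcal W$, which may depend on the blocklength $n$. The user holds $D$, consisting of a uniform index $\theta$ and a random seed, independent of $W$. The queries $Q_1,\dots,Q_N$ are functions of $D$, and privacy requires each $Q_k$ to be independent of $\theta$.

Server $k$ sends $\mathbf x_k=f_k(Q_k,W)\in\mathbb R^n$, with $\mathbb E\|\mathbf x_k\|^2\le nP$. Any local randomness can be included in its query. The user receives
$$\mathbf y=\mathbf s+\mathbf z,\qquad \mathbf s=\sum_{k=1}^Nh_k\mathbf x_k,\qquad \mathbf z\sim\mathcal N(0,I_n),$$
and must recover $W_\theta$ from $(\mathbf y,D)$ with error probability $P_e\to0$. The rate is $R=\frac1n\log|\mathcal W|$ bits. The gains are nonzero, fixed over the block, and known to the user before querying. Since queries can fix signs, we take $h_1\ge\dots\ge h_N>0$.

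**Definition 1:** A scheme is *$K$-linear* if $\mathbf x_k$ depends only on $Q_k$ and $\mathbf A_k=L_k(W)$, where $L_k:\mathcal W^M\to\mathcal W^K$ is a homomorphism determined by $Q_k$.

The channel encoders and the decoder are arbitrary. The modulo-lattice schemes of [2], [3] are $1$-linear when their map $\phi$ from packets to codewords is a bijection.

Let $C$ be the limit superior, as $M\to\infty$, of the supremum of achievable rates. Let $C_{\rm lin}$ be the same quantity for $K$-linear schemes, with a supremum over fixed $K$. Write
$$R_2(x)=\max\left\{\tfrac12\log\left(\tfrac12+x\right),\ \tfrac14\log(1+2x)\right\}.$$

**Theorem 1:** *For $N$ servers with unit gains,*
$$R_2\left(\left\lfloor \tfrac{N^2}{4}\right\rfloor P\right)\le C_{\rm lin}\le\tfrac12\log\left(1+\left\lfloor \tfrac{N^2}{4}\right\rfloor P\right).$$

Note that for three servers, the server left unused in [2] doubles the power gain, and no linear scheme does better. Appendix A explains where the floor comes from, and Appendix B gives the proof.

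For fading, write $v_{\mathcal S}=\sum_{k\in\mathcal S}v_k$ for a vector $v$ and a set $\mathcal S\subseteq[N]=\{1,\dots,N\}$. For a probability vector $\nu$ with positive entries, define
$$c(\nu)=\max_{\mathcal S}\nu_{\mathcal S}(1-\nu_{\mathcal S}),\qquad F(\nu)=c(\nu)\sum_{k=1}^N\frac{h_k^2}{\nu_k},\qquad G=\inf_\nu F(\nu).$$

**Theorem 2:** *For arbitrary gains,*
$$R_2(GP)\le C_{\rm lin}\le\tfrac12\log(1+GP).$$
*Every rate below $R_2(GP)$ is achievable for every $M$ by time sharing among two-group, $1$-linear schemes. For $K<M$, no $K$-linear scheme achieves more than $\frac{M}{M-K}\cdot\frac12\log(1+GP)$.*

The proof is in Appendix C. The two bounds on $C_{\rm lin}$ are farthest apart at $GP=3/2$, where they differ by $\frac12\log\frac54<0.17$ bit. Their difference tends to $0$ as $P\to\infty$, and their ratio tends to $1$ as $P\to0$. In both limits, this answers the question in [3] for linear schemes: two groups at a time suffice, although the partition may have to change within the block.

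To measure the cost of linearity, we need the unrestricted capacity. Put
$$\bar h=h_{[N]},\qquad G^*=\min\{\bar h/2,\ \bar h-h_1\}^2 .$$

**Theorem 3:** *For arbitrary gains,*
$$\tfrac12\log^+\left(\tfrac12+G^*P\right)\le C\le\tfrac12\log(1+G^*P).\tag{1}$$
*If the gains are all one and $N^2P=2N/d-4$ for an integer $1\le d<N/2$, then*
$$C=\tfrac12\log\left(1+\tfrac{N^2P}{4}\right)=\tfrac12\log\tfrac{N}{2d}.\tag{2}$$

The proof is in Appendix D. The benchmark (1) combines the genie of [4] with wiretap coding, while (2) needs a different code. Both constructions use queries of length exponential in $nM$. As an example, for $N=3$ and $P=2/9$ we get $C=\frac12\log\frac32$, whereas $C_{\rm lin}\le\frac12\log\frac{13}9$ and the rate in [2] is zero.

**Lemma 1:** *The high-power gap satisfies*
$$\lim_{P\to\infty}(C-C_{\rm lin})=\tfrac12\log\frac{G^*}{G}\le\tfrac12\log\tfrac98,$$
*with equality for three equal gains. It is zero if and only if $h_1\ge\bar h/2$ or $h_{\mathcal S}=\bar h/2$ for some $\mathcal S$.*

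Appendix E proves the lemma. It also shows that computing $G$ for integer gains is NP-hard, so the partition problem met in [3] is inherent in the linear capacity.

The last theorem concerns the map $\phi$, which was redefined in [2]. It matters whether this map is onto the codebook or only one-to-one.

**Theorem 4:** *Let the gains be one and let $N\ge3$ be odd. For all sufficiently small $P>0$, a rate larger than $\frac12\log(1+\lfloor N^2/4\rfloor P)$ is achievable for every $M$ with queries of $(N^2-1)M$ bits. Each message is stored, through a one-to-one map, as $N+1$ words of a binary linear code. The servers send antipodally modulated XORs of stored words.*

Here the stored words are not uniform on the code, so Theorem 1 does not apply. The proof is in Appendix F. Whether short queries can always attain $G^*$ at high power remains open.

## Appendix A: Loss Explained

The rate of a linear scheme is limited by the received power that one server's linear combinations leave unexplained:
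$$\Delta_k=\tfrac1n\,\mathbb E\big\|\mathbf s-\mathbb E[\mathbf s\mid\mathbf A_k,D]\big\|^2 .$$
We bound it by an orthogonal decomposition, in the spirit of the variance drop lemma in [6].

**Lemma 2:** *Every $K$-linear scheme satisfies $\min_k\Delta_k\le GP$.*

*Proof:* Fix $D$, and expand in the characters $\chi$ of $\mathcal W^M$:
$$\mathbf x_k=\sum_\chi\hat{\mathbf x}_k(\chi)\chi(W),\qquad \mathbf s=\sum_\chi\hat{\mathbf s}(\chi)\chi(W).$$
The characters are orthonormal because $W$ is uniform. Let $\mathcal S(\chi)$ be the set of $k$ for which $\chi$ is trivial on $\ker L_k$.

Given $\mathbf A_k$, the library $W$ is uniform on a coset of $\ker L_k$. Hence $\mathbb E[\chi(W)\mid\mathbf A_k]$ equals $\chi(W)$ if $k\in\mathcal S(\chi)$, and zero otherwise. In particular, $\hat{\mathbf x}_k(\chi)=0$ for $k\notin\mathcal S(\chi)$. For any positive probability vector $\nu$,
$$\begin{aligned}
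\sum_k\nu_k\,\mathbb E\|\mathbf s-\mathbb E[\mathbf s\mid\mathbf A_k]\|^2
&\overset{(a)}=\sum_\chi(1-\nu_{\mathcal S(\chi)})\Big\|\sum_{k\in\mathcal S(\chi)}h_k\hat{\mathbf x}_k(\chi)\Big\|^2\\
&\overset{(b)}\le\sum_\chi(1-\nu_{\mathcal S(\chi)})\,\nu_{\mathcal S(\chi)}\sum_k\frac{h_k^2}{\nu_k}\|\hat{\mathbf x}_k(\chi)\|^2\\
&\le c(\nu)\sum_k\frac{h_k^2}{\nu_k}\,\mathbb E\|\mathbf x_k\|^2,
\end{aligned}$$
where (a) is Parseval's identity and (b) is the Cauchy–Schwarz inequality. Averaging over $D$ gives $\sum_k\nu_k\Delta_k\le F(\nu)P$. Taking the infimum over $\nu$ completes the proof. ∎

**Example 1:** Take three unit gains, and spend total power $e$ on one character. If one server knows the character, it arrives with power $e$ and is hidden from two servers. If two servers know it, it arrives with power at most $2e$ and is hidden from one. Either way it adds at most $2e/3$ to the average of the $\Delta_k$, so the budget $3P$ yields at most $2P$.

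In contrast, Gaussian inputs with pairwise correlation $1/4$ leave variance $9P/4$ in their sum given any one input. To match this, a character would have to be known to one and a half servers.

**Lemma 3:** *Every $K$-linear scheme satisfies*
$$(1-P_e-K/M)R\le\tfrac1n+\tfrac12\log(1+GP).$$

*Proof:* We split the information as in [4], revealing $\mathbf A_k$ to the user. By Fano's inequality,
$$(1-P_e)nR-1\le I(W_\theta;\mathbf A_k\mid D)+I(W_\theta;\mathbf y\mid\mathbf A_k,D).\tag{3}$$
The law of $(W,\mathbf A_k)$ given $D$ depends only on $Q_k$, which is independent of $\theta$. Since the messages are independent,
$$I(W_\theta;\mathbf A_k\mid D)=\frac1M\sum_mI(W_m;\mathbf A_k\mid Q_k)\le\frac1MI(W;\mathbf A_k\mid Q_k).\tag{4}$$
This is at most $KnR/M$. By the Gaussian maximum entropy bound, the last term in (3) is at most $\frac n2\log(1+\Delta_k)$. Now choose $k$ by Lemma 2. ∎

## Appendix B: Proof for Theorem 1

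*Proof:* The uniform $\nu$ gives $G\le\lfloor N^2/4\rfloor$, so the upper bound follows from Lemma 3.

Two servers with unit gains and power $x$ achieve every rate below $R_2(x)$, for every $M$, with $1$-linear schemes. The first term of $R_2$ is [2, Theorem 1] with $N=2$. For the second, use the two-server XOR queries of [5], and let each server send its answer in its own half of the block with power $2x$.

Define a *mode* to be a nonempty proper set $\mathcal S\subset[N]$, together with numbers $u_k\ge0$ such that
$$\sum_{k\in\mathcal S}h_ku_k=\sum_{k\notin\mathcal S}h_ku_k=1.$$
The servers in $\mathcal S$ imitate the first server of the two-server scheme, and the rest imitate the second. Server $k$ scales its signal by $u_k$. The user then sees exactly the two-server channel, and server $k$ spends power at most $u_k^2x$.

Different modes can serve different packets, with independent queries. This preserves privacy, and the resulting scheme is $1$-linear over the product of the packet groups.

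Let $p=\lfloor N/2\rfloor$, $q=\lceil N/2\rceil$ and $x=pqP$. Use the $N$ cyclic shifts of a set $\mathcal S$ of size $p$ for equal times, with $u_k=1/p$ on $\mathcal S$ and $u_k=1/q$ elsewhere. Each server spends average power at most
$$\frac xN\left(\frac p{p^2}+\frac q{q^2}\right)=P.$$
Since $pq=\lfloor N^2/4\rfloor$, the lower bound follows. ∎

## Appendix C: Proof for Theorem 2

*Proof:* Both upper bounds follow from Lemma 3. For the lower bound, first note that for every nonempty proper $\mathcal S$, Cauchy–Schwarz gives
$$F(\nu)\ge\nu_{\mathcal S}\nu_{\mathcal S^c}\left(\frac{h_{\mathcal S}^2}{\nu_{\mathcal S}}+\frac{h_{\mathcal S^c}^2}{\nu_{\mathcal S^c}}\right)=\nu_{\mathcal S^c}h_{\mathcal S}^2+\nu_{\mathcal S}h_{\mathcal S^c}^2\ge\min\{h_{\mathcal S},h_{\mathcal S^c}\}^2.\tag{5}$$
Thus $G$ is positive and at least the gain in [3].

Let $\mathcal P$ be the convex hull of the vectors $(u_1^2,\dots,u_N^2)$ over all modes. By Appendix B, each $\mathbf p\in\mathcal P$ yields all rates below $R_2(P/\max_kp_k)$. It therefore suffices to prove
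$$\inf_{\mathbf p\in\mathcal P}\max_kp_k\le1/G.$$

Suppose not. Then for some $t>1/G$, the set $\mathcal P$ is disjoint from $\{\mathbf p:\max_kp_k<t\}$. A separating hyperplane gives a probability vector $\mu$ with $\langle\mu,\mathbf p\rangle\ge t$ on $\mathcal P$. Mixing $\mu$ slightly with the uniform vector, we may assume that $\mu$ is positive and that $\langle\mu,\mathbf p\rangle>1/G$ on $\mathcal P$.

Put $\omega=\sum_kh_k^2/\mu_k$ and $\nu_k=h_k^2/(\omega\mu_k)$, so that $F(\nu)=\omega c(\nu)$. Let $\mathcal S$ attain $c(\nu)$. Set $u_k=\nu_k/(h_k\nu_{\mathcal S})$ on $\mathcal S$ and $u_k=\nu_k/(h_k\nu_{\mathcal S^c})$ elsewhere. This is a mode, and
$$\sum_k\mu_ku_k^2=\frac1\omega\left(\frac1{\nu_{\mathcal S}}+\frac1{\nu_{\mathcal S^c}}\right)=\frac1{F(\nu)}\le\frac1G,$$
a contradiction. ∎

## Appendix D: Proof for Theorem 3

### A. Upper Bound

Following [4], reveal $\mathbf t_k=\mathbf x_k+\sqrt\eta\,\mathbf z'$ in place of $\mathbf A_k$, where $\mathbf z'$ is an independent standard Gaussian vector. Then (3) and (4) hold for every scheme, and (4) is at most $\frac n{2M}\log(1+P/\eta)$. For any real $a$, subtracting $a\mathbf t_k$ from $\mathbf y$ bounds the last term of (3) by
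$$\tfrac n2\log\left(1+a^2\eta+\tfrac1n\mathbb E\|\mathbf s-a\mathbf x_k\|^2\right).$$
For $k=1$ and $a=h_1$, the expectation is at most $n(\bar h-h_1)^2P$. For $a=\bar h/2$, it is at most $n\bar h^2P/4$ for some $k$, because
$$\sum_k\frac{h_k}{\bar h}\Big\|\mathbf s-\frac{\bar h}2\mathbf x_k\Big\|^2=\frac{\bar h^2}4\sum_k\frac{h_k}{\bar h}\|\mathbf x_k\|^2 .$$
Letting $n\to\infty$, then $M\to\infty$, and then $\eta\to0$ proves the upper bound in (1).

### B. Queries as Tables

The next lemma adapts the standard device of secret sharing a truth table; see, e.g., [7]. We ignore integer rounding of codebook sizes.

**Lemma 4:** *For each $n$, let $\mu_w$, $w\in[2^{nR}]$, be laws of $(\mathbf x_1,\dots,\mathbf x_N)$ with marginals $\mu_{w,k}$. Let $\pi_k$ be laws on $\mathbb R^n$ with second moment at most $n(P+o(1))$. Suppose that, on average over $w$, the index $w$ can be decoded from $\mathbf y$ with vanishing error, and $\|\mu_{w,k}-\pi_k\|_1\to0$ for every $k$. Then $R$ is achievable for every $M$.*

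*Proof:* Apply a maximal coupling to each $\mathbf x_k$. This gives laws $\mu'_w$ whose marginals are exactly $\pi_k$. On average over $w$, the tuple changes with probability $o(1)$, so the error still vanishes.

For each possible library $v\in\mathcal W^M$, the user independently draws a tuple from $\mu'_{v_\theta}$. The query $Q_k$ lists the $k$th components, and server $k$ sends the entry indexed by $W$. The entries of $Q_k$ are i.i.d. with law $\pi_k$ for every $\theta$, so privacy is exact.

Appending $o(n)$ idle symbols meets the power constraint. Rounding the entries toward zero, on a sufficiently large and fine grid, makes the queries finite with negligible effect on the error. ∎

### C. Lower Bound in (1)

If $h_1\ge\bar h/2$, then (5) with $\mathcal S=\{1\}$ gives $G\ge G^*$, and Theorem 2 suffices. Otherwise the gains are the side lengths of a closed polygon, so there are unit vectors $e_k\in\mathbb R^2$ with $\sum_kh_ke_k=0$.

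We use a wiretap code with artificial noise that cancels at the receiver, as in [8]. Draw independent standard Gaussian codewords $\mathbf a(w,j)$, for $w\in[2^{nR}]$ and $j\in[2^{n(1/2+\delta)}]$. With $J$ uniform and $\mathbf g_1,\mathbf g_2$ independent standard Gaussian vectors, let $\mu_w$ be the joint law of
$$\mathbf x_k=\sqrt{P/2}\,\big(\mathbf a(w,J)+e_{k,1}\mathbf g_1+e_{k,2}\mathbf g_2\big).$$
Then $\mathbf y=\bar h\sqrt{P/2}\,\mathbf a(w,J)+\mathbf z$. The expected decoding error vanishes if
$$R+\tfrac12+\delta<\tfrac12\log(1+\bar h^2P/2).$$

The soft covering lemma [9] states that an i.i.d. random codebook, of rate above the mutual information of a memoryless channel, induces an output law whose expected total variation distance from the i.i.d. output law vanishes. The channel from $\mathbf a$ to $\mathbf x_k$ has mutual information $1/2$ bit per symbol. Hence some codebook satisfies Lemma 4 with $\pi_k=\mathcal N(0,PI_n)$. Letting $\delta\to0$ proves (1).

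### D. The Exact Values (2)

We select correlated words from independent codebooks, as in Marton coding for the diamond channel [10].

*Input distribution.* Set
$$\sigma^2=\frac{N-d}d,\qquad\lambda=\frac{N-2d}{N(N-d)},\qquad U_j=\frac{\lambda Y+\sqrt\lambda E_j}{d},$$
where $Y\sim\mathcal N(0,\sigma^2)$ and $E_1,\dots,E_N\sim\mathcal N(0,1)$ are independent. Let $\mathcal B_k=\{k,\dots,k+d-1\}$ modulo $N$, and $X_k=\sum_{j\in\mathcal B_k}U_j$. Then
$$\mathbb EX_k^2=\lambda^2\sigma^2+\lambda/d=P,\qquad\sigma^{-2}+N\lambda=1,\qquad\sigma^{-2}+d\lambda=2d/N.$$
By the middle identity, $Y$ given all the $U_j$ has mean $d\sum_jU_j=\sum_kX_k$ and variance one. Thus $Y$ has exactly the conditional law of the channel output.

Any $a$ of the $U_j$ have mutual information $I_a=\frac12\log(1+a\lambda\sigma^2)$ with $Y$. They are independent given $Y$, so the divergence of their joint law from the product of their marginals is $T_a=aI_1-I_a$. Also $I_N-I_d=\frac12\log\frac N{2d}$. Choose
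$$0<\delta<\tfrac12\min_{1\le a\le N}(I_a-I_{a-1}),\qquad r=I_1-\delta,\qquad R=I_N-I_d-N\delta.$$

*Code.* For each $j$, independently draw $2^{nr}$ words $\mathbf u_j(t_j)$ with i.i.d. entries distributed as $U_j$. Give every tuple $t=(t_1,\dots,t_N)$ an independent uniform label in $[2^{nR}]$. The tuple $t$ is sent as $\mathbf x_k=\sum_{j\in\mathcal B_k}\mathbf u_j(t_j)$.

For $\mathcal S\subseteq[N]$, let $\Gamma_{\mathcal S}(t)$ be the $n$-fold joint density of $(U_j)_{j\in\mathcal S}$ divided by the product of its marginals, evaluated at the words selected by $t$. Put $\Gamma_\emptyset=1$. Define measures on tuples and on their restrictions to a set $\mathcal B$ by
$$\mu_w(t)=2^{n(R-Nr)}\Gamma_{[N]}(t)\,\mathbf 1\{t\text{ has label }w\},\qquad\pi_{\mathcal B}(t|_{\mathcal B})=2^{-n|\mathcal B|r}\Gamma_{\mathcal B}(t).$$

*Marginals.* We claim that for $b=|\mathcal B|\in\{0,d\}$, the $\mathcal B$-marginal of $\mu_w$ has expected $\ell_1$ distance $o(1)$ from $\pi_{\mathcal B}$.

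By symmetry, this expectation equals $\mathbb E|V-1|$. Here $t|_{\mathcal B}$ is fixed, its words are drawn from their joint law, and
$$V=2^{n(R-(N-b)r)}\sum_{t\text{ extending }t|_{\mathcal B}}\frac{\Gamma_{[N]}(t)}{\Gamma_{\mathcal B}(t)}\,\mathbf 1\{t\text{ has label }w\}.$$
Given those words, $V$ has mean one. Let $V'$ retain only the terms satisfying
$$\Gamma_{\mathcal S}(t)/\Gamma_{\mathcal B}(t)\le2^{n(T_{|\mathcal S|}-T_b+\delta/2)}\quad\text{for all }\mathcal S\supseteq\mathcal B.\tag{6}$$
Then $\mathbb E(V-V')$ is the probability that (6) fails under the joint law. It vanishes by the law of large numbers.

To bound the conditional variance of $V'$, group pairs of tuples by the set $\mathcal S\supseteq\mathcal B$ on which they agree, and let $a=|\mathcal S|$.

- If $a=b$, the two terms are independent and contribute no covariance.
- If $b<a<N$, they are independent given the words in $\mathcal S$. Each then has mean at most $2^{-n(N-b)r}\Gamma_{\mathcal S}/\Gamma_{\mathcal B}$, and vanishes unless (6) holds for $\mathcal S$. The ratio $\Gamma_{\mathcal S}/\Gamma_{\mathcal B}$ has mean one, and there are at most $2^{n(2N-a-b)r}$ pairs. They contribute at most
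$$2^{n(T_a-T_b+\delta/2-(a-b)r)}=2^{-n(I_a-I_b-(a-b)\delta-\delta/2)}.$$
- If $a=N$, the labels coincide as well, which adds a factor $2^{nR}$. The contribution is at most $2^{-n(I_d-I_b+b\delta-\delta/2)}$.

All these bounds vanish by the choice of $\delta$. Hence $\mathbb E|V-1|\le2\,\mathbb E(V-V')+o(1)\to0$, which proves the claim.

*Decoding.* Average over the code with weight $\mu_w(t)$. The words of $t$ then have the joint law of the $U_j$, and all other words are independent of them. Since $r<I(U_j;Y)$, single-user typicality decoding finds each $t_j$, and hence $w$, with vanishing weighted error. Likewise, with weight $\pi_{\mathcal B_k}$ we have $\mathbf x_k\sim\mathcal N(0,PI_n)$. The event $\|\mathbf x_k\|^2>n(P+n^{-1/4})$ therefore has vanishing expected mass.

Fix a code for which all these quantities, averaged over $w$, are $o(1)$. The case $b=0$ shows that normalizing the $\mu_w$ changes them by $o(1)$ on average, where a zero measure is replaced by any law. The case $b=d$ then shows the same for $\pi_{\mathcal B_k}$.

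Let $\pi_k$ be the law of $\mathbf x_k$ under the normalized $\pi_{\mathcal B_k}$, with vectors exceeding the above norm bound replaced by zero. Lemma 4 applies. Letting $\delta\to0$ gives $C\ge\frac12\log\frac N{2d}$, which matches the upper bound in (1). ∎

## Appendix E: Proof for Lemma 1 - Gap From the Unrestricted Capacity

*Proof:* The value of the limit follows from Theorems 2 and 3. Since $C_{\rm lin}\le C$, it also follows that $G\le G^*$.

Suppose $\nu_k=x\ge1/2$ for some $k$. By (5),
$$F(\nu)\ge(1-x)h_k^2+x(\bar h-h_k)^2.$$
The right side is affine in $x$. It is at least $\bar h^2/4$ at $x=1/2$, and at least $(\bar h-h_1)^2$ at $x=1$. Thus $F(\nu)\ge G^*$.

Otherwise, some $\mathcal S$ has $\nu_{\mathcal S}\in[1/3,2/3]$. Indeed, take one entry of size at least $1/3$ if there is one, and otherwise add entries until their sum reaches $1/3$. Then $c(\nu)\ge2/9$. Since $\sum_kh_k^2/\nu_k\ge\bar h^2$, we get $F(\nu)\ge\frac89G^*$.

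Hence $G\ge\frac89G^*$. Three unit gains have $G\le2$ and $G^*=9/4$, so equality holds for them and, by scaling, for any three equal gains.

If $h_1\ge\bar h/2$, or some $h_{\mathcal S}=\bar h/2$, then (5) gives $G\ge G^*$. If neither holds, the choice $\nu_k=h_k/\bar h$ gives
$$G\le\max_{\mathcal S}h_{\mathcal S}h_{\mathcal S^c}<\bar h^2/4=G^*.\qquad∎$$

For integer gains, the same bounds give $G=\bar h^2/4$ if an even split exists, and $G\le(\bar h^2-1)/4$ otherwise. Computing $G$ to within $1/10$ therefore decides the NP-complete problem PARTITION.

## Appendix F: Proof for Theorem 4

*Proof:* Rates in this appendix are in nats. Write $N=2d+1$, and put
$$a^2=\frac{dNP}2,\qquad\beta=\frac{d+1}N,\qquad\rho=2\beta a^2=\left\lfloor\frac{N^2}4\right\rfloor P,$$
with $P$ small enough that $\rho<1$. Let $B_1,B_2$ be uniform signs with $\mathbb EB_1B_2=\rho$, and let $Y=a(B_1+B_2)+Z$ with independent $Z\sim\mathcal N(0,1)$. Set $I=I(B_1;Y)$ and $T=I(B_1;B_2)$. We first show that $2\beta I-T$ exceeds the linear bound, and then achieve every smaller rate.

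*Rate comparison.* For a fixed bounded input of unit variance, the Gaussian channel at signal-to-noise ratio $s$ has mutual information $s/2-s^2/4+o(s^2)$ [12]. The law of $(B_1,B_2)$ is a mixture of independent signs, with weight $1-\rho$, and equal signs, with weight $\rho$. By concavity in the input law,
$$I(B_1,B_2;Y)\ge(1-\rho)(a^2-a^4)+2\rho a^2+o(a^4).$$
Subtracting $I(B_2;Y\mid B_1)\le\frac12\ln(1+a^2)$ gives
$$I\ge\tfrac12a^2+\left(2\beta-\tfrac34\right)a^4+o(a^4).$$
Also $T=\rho^2/2+O(\rho^4)=2\beta^2a^4+o(a^4)$. Therefore
$$2\beta I-T-\tfrac12\ln(1+2\beta a^2)\ge3\beta\left(\beta-\tfrac12\right)a^4+o(a^4).$$
Since $\beta>1/2$, this is positive for small $P$. For small $P$ we also have $T<I$. Fix $T<r<r'<I$.

*Code.* Selecting words of a prescribed type from a linear code is a known shaping method; see, e.g., [11]. We apply it to the difference between the two groups' words.

Let $\mathcal C\subseteq\mathbb F_2^n$ be the kernel of a uniform binary matrix with $\ell=\lfloor n(1-r/\ln2)\rfloor$ rows, so that $|\mathcal C|\ge e^{nr}$. Consider
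$$\mathbf y=a\big((-1)^{\mathbf c}+(-1)^{\mathbf c+\boldsymbol\sigma}\big)+\mathbf z,$$
where $\mathbf c,\boldsymbol\sigma\in\mathcal C$ and $\boldsymbol\sigma$ has weight $m=\lfloor n(1-\rho)/2\rfloor$. The decoder outputs $\mathcal C\cap\mathcal L$, where
$$\mathcal L=\Big\{\mathbf v\in\mathbb F_2^n:\prod_i\Pr\big(B_1=(-1)^{v_i}\mid Y=y_i\big)\ge2^{-n}e^{nr'}\Big\}.$$
The products sum to one over $\mathbf v$, so $|\mathcal L|\le2^ne^{-nr'}$. Decoding succeeds if the output is $\{\mathbf c,\mathbf c+\boldsymbol\sigma\}$. By sign symmetry its probability does not depend on $\mathbf c$, so take $\mathbf c=\mathbf 0$.

Since $r'<I(B_1;Y)=I(B_2;Y)$, the law of large numbers puts both $\mathbf 0$ and $\boldsymbol\sigma$ in $\mathcal L$ with probability $1-o(1)$. Given $\boldsymbol\sigma\in\mathcal C$, every other nonzero word belongs to $\mathcal C$ with probability $2^{-\ell}$. A false word is therefore output with probability at most $2e^{-n(r'-r)}$.

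So, for each $\boldsymbol\sigma$ of weight $m$, the error averaged over codes containing $\boldsymbol\sigma$ is at most a common $\epsilon_n\to0$. Let $\Sigma$ be the set of codewords of weight $m$ whose error is at most $\sqrt{\epsilon_n}$. By Markov's inequality,
$$\mathbb E|\Sigma|\ge(1-\sqrt{\epsilon_n})\binom nm2^{-\ell}=e^{n(r-T-o(1))}.$$
Fix a code for which $|\Sigma|$ is at least this large.

*Storage.* The map $\phi$ sends messages to distinct tuples $(\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_N,\boldsymbol\tau)\in\Sigma^N\times\mathcal C$. We require $\boldsymbol\tau$ to be lexicographically first in its coset modulo the span of the $\boldsymbol\sigma_j$. There are at least $2^{-N}|\Sigma|^N|\mathcal C|$ such tuples. Over $N$ slots of length $n$, they support rates tending to
$$r-T+r/N=2\beta r-T.$$

*Queries.* The library consists of $(N+1)M$ codewords. The user draws $\mathbf b_1,\dots,\mathbf b_N\in\mathbb F_2^{(N+1)M}$ uniformly, subject to their sum being the unit vector that selects the word $\boldsymbol\tau$ of $W_\theta$.

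In slot $j$, server $j$ is silent, and the others form two fixed groups of size $d$. The first group receives $\mathbf b_j$. The second receives $\mathbf b_j$ with the bit that selects the word $\boldsymbol\sigma_j$ of $W_\theta$ flipped. Any $N-1$ of the $\mathbf b_j$ are independent and uniform. Thus each server sees $(N^2-1)M$ uniform bits for every $\theta$, and privacy holds.

*Answers and decoding.* Each active server XORs the selected words and sends the result antipodally with amplitude $a/d$. Its average power is $\frac{2d}N\cdot\frac{a^2}{d^2}=P$.

In slot $j$, the two groups send codewords $\mathbf c_j$ and $\mathbf c_j+\boldsymbol\sigma_j$, where $\sum_j\mathbf c_j=\boldsymbol\tau$. With probability at least $1-N\sqrt{\epsilon_n}$, the user recovers all $N$ unordered pairs. These determine every $\boldsymbol\sigma_j$, and they determine $\boldsymbol\tau$ modulo the span of the $\boldsymbol\sigma_j$. Hence they determine $W_\theta$. Letting $r\to I$ completes the proof. ∎
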